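\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\G}{\mathbb G}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cell}{cell}

\title[On the Hardness of Learning to Sample]{On the Hardness of Learning to Sample from Gaussian Mixtures}
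\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given samples from a mixture of Gaussians, can one efficiently train a program that generates more? Known cryptographic lower bounds apply to learners that output parameters, a density or a score, and do not cover a learner that outputs only a sampler. We prove that learning a sampler is hard under subexponential hardness of Learning with Errors (LWE). The sampler may be an arbitrary program. Hardness holds (1) for polylogarithmically many components and inverse polylogarithmic error, and (2) when the number of components is unrestricted, even for total variation error close to one. Under subexponential hardness of Learning Parity with Noise, the same reduction applies to probabilistic automata of width two. This extends to samplers a 1994 lower bound of Kearns et al.\ for density evaluators.
\end{abstract}
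\maketitle

\section{Introduction}

We study the computational cost of generative modeling in a classical statistical model. Let $P$ be an unknown mixture of $k$ Gaussians in $\R^d$. A learner sees independent draws from $P$ and returns a \emph{sampler}: a randomized program whose output law $G$ should be close to $P$. The sampler need not be a Gaussian mixture, and the learner need not be able to evaluate its density. We consider two goals.
\begin{enumerate}
\item \emph{Accurate sampling}: achieve $\TV(G,P)\le\eps$ with probability $1-\delta$, in time polynomial in $d,k,1/\eps,1/\delta$.
\item \emph{Weak sampling}: achieve $\TV(G,P)\le 1-1/\poly(d)$ with probability $1/\poly(d)$, in time polynomial in $d$ and $k$.
\end{enumerate}

Polynomially many samples suffice for both goals \cite{ABH20}. If the learner must output a density, the problem is hard under lattice assumptions \cite{BRST21,GVV22}. The proof constructs mixtures that no efficient test can tell apart from a single Gaussian, and then turns a density estimate into such a test by evaluating it on held-out data. This last step fails for a sampler. Its output, when correct, is just more data of the kind that we cannot test. We are left with the following question.
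\begin{center}
\emph{Can Gaussian mixtures be learned in polynomial time if the learner only has to sample?}
\end{center}
We show that they cannot, unless LWE has algorithms far faster than the known ones.

\subsection{Prior work}
Kearns, Mansour, Ron, Rubinfeld, Schapire and Sellie \cite{KMR94} introduced the distinction between learning an evaluator and learning a sampler, which they call a generator. They used noisy parities to prove that probabilistic automata are hard to learn with an evaluator. Their lower bound for generators concerns the much larger class of polynomial-size circuits. It uses a pseudorandom function and checks a generated sample by a membership query; see \cite{Xia10,SSHE21} for later work on such classes. Noisy parities and LWE are easy with membership queries, so this argument does not apply to them. The same gap appears for quantum circuits: \cite{HIN23} prove evaluator hardness for Clifford circuits with one $T$ gate, but use universal circuits for generator hardness. When a label depends on a part of the input that has only polynomially many values, as for the local pseudorandom generators in \cite{DV21}, rejection sampling turns a sampler into a predictor. For noisy parities and LWE that takes exponential time.

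Gaussian mixtures with a fixed number of components are learnable in polynomial time \cite{MV10}. Recent algorithms based on diffusion models \cite{GKL25,CKS25} learn well-conditioned mixtures by producing a sampler. The lower bound of \cite{DKS17} does not depend on the form of the output, but it covers only statistical query algorithms. Against general algorithms, \cite{BRST21,GVV22} prove hardness of density estimation through continuous LWE, and \cite{Son24,CKMM25} prove hardness of score estimation. The latter results exclude one method of training a sampler. To our knowledge, no lower bound for arbitrary samplers was known under a standard cryptographic assumption, either for Gaussian mixtures or for noisy parities.

A related step appears in the work of Li, Zadik and Zampetakis \cite{LZZ24} on one hidden layer neural networks. Their reduction produces labels with an error whose law is not controlled. They inject Gaussian noise to bring the data into the model on which the learner has a guarantee. For Gaussian mixtures we also inject Gaussian noise, together with a random shift, to feed the output of a sampler back into the learner.

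\subsection{Contribution}
The best known algorithms for LWE in dimension $n$, with the parameters used here, take time $2^{\Theta(n)}$. For Learning Parity with Noise (LPN) they take time $2^{\Theta(n/\log n)}$ \cite{BKW03}.

\begin{theorem}[Informal; see Section~\ref{sec:main}]
A polynomial-time learner for accurate sampling from Gaussian mixtures would solve LWE in time $2^{O(\sqrt n\log n)}$. One for weak sampling would solve LWE in time $2^{O(n^{3/4}\log^2n)}$. A polynomial-time learner for weak sampling from probabilistic automata of width two would solve LPN in time $2^{O(\sqrt n\log n)}$.
\end{theorem}

The components of our hard mixtures share one covariance matrix. If LWE needs time $2^{n^{1-o(1)}}$, our bound for accurate sampling with $d^4$ components is $2^{d^{1-o(1)}}$. Our assumptions are stronger than those needed for density estimation, where polynomial hardness of LWE suffices.

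\subsection{Organization}
Section~\ref{sec:prelim} gives the definitions and Section~\ref{sec:main} the formal results. Section~\ref{sec:reduction} shows how to detect noisy linear equations using any algorithm that learns to sample them. Section~\ref{sec:gmm} builds such an algorithm from a learner for Gaussian mixtures. Section~\ref{sec:weak} treats weak sampling.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $\T=\R/\Z$, $\|\cdot\|$ for the Euclidean norm, and $\varphi_v$ for the density of $N(0,v)$. Poisson summation gives
\begin{equation}\label{eq:poisson}
\Big|h\sum_{c\in h\Z}\varphi_v(c-x)-1\Big|\le 3e^{-2\pi^2v/h^2}\qquad(x\in\R,\ v\ge h^2).
\end{equation}
As is customary for continuous LWE, our reductions compute with real numbers and can draw uniform, Gaussian and one-dimensional discrete Gaussian variables.

\subsection{Learning a sampler}
\begin{definition}
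An \emph{$(\eps,\delta)$-learner} for a class of distributions receives independent samples from any member $P$ and, with probability at least $1-\delta$, returns a sampler whose law $G$ satisfies $\TV(G,P)\le\eps$. It has \emph{time $T$} if the number of samples, the training time and the time per draw from $G$ are all at most $T$.
\end{definition}
By adding a clock and a default output, we assume that these bounds hold on every input.

\subsection{LWE and LPN}
Let $q$ be a prime in $[n^3,2n^3]$, and let $D$ be the law on $\Z$ with mass proportional to $\varphi_n$. An LWE source \cite{Reg09} has a secret $s\sim D^{\otimes n}$ and produces independent pairs
\[
(A,\ \ip{s,A}+E \bmod q),\qquad A\text{ uniform in }\Z_q^n,\quad E\sim D.
\]
This form is at least as hard as the one with a uniform secret \cite{ACPS09}. An LPN source has a uniform secret $s\in\F_2^n$ and produces pairs $(A,\ip{s,A}+E)$ with $A$ uniform in $\F_2^n$ and $E\sim\mathrm{Ber}(1/4)$.

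\begin{definition}
LWE (or LPN) is \emph{$\alpha$-hard} if no algorithm running in time $2^{n^\alpha}$, with access to the source, distinguishes it from a source of uniform pairs with advantage $1/10$ for all large $n$.
\end{definition}
Both problems are conjectured to be $\alpha$-hard for every $\alpha<1$. Subexponential hardness of LWE is used in learning theory in, for example, \cite{GVV22,DKR23,Var26}. Hardness of LPN with an exponent above $1/2$ is used in \cite{YZW19}.

\subsection{Linear equations with an arbitrary error law}
Let $\G$ be either $\T$ or its subgroup $\{0,1/2\}$, which we identify with $\F_2$. For $s\in\Z^\ell$ and a probability law $\chi$ on $\G$, let $P_{s,\chi}$ be the law of
\[
(a,\ \ip{s,a}+e)\in\G^\ell\times\G,\qquad a\text{ uniform},\quad e\sim\chi\text{ independent of }a.
\]
If $\chi$ is uniform, so is $P_{s,\chi}$. Put
\[
\err_s(a,y)=y-\ip{s,a},\qquad \bias(\chi)=\E_{e\sim\chi}\cos(2\pi e).
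\]
An LPN source has this form with bias $1/2$. We write $\chi+\theta$ for the translate of $\chi$ by $\theta$, and $\chi^\beta$ for the law of $e+N(0,\beta^2)$ modulo one. Then $\bias(\chi^\beta)=e^{-2\pi^2\beta^2}\bias(\chi)$.

\section{Main Result}\label{sec:main}

Let $\cM_{d,k}$ be the class of mixtures of at most $k$ Gaussians in $\R^d$ whose means have norm at most $k$ and which share a covariance matrix with spectrum in $[k^{-2},k]$.

\begin{theorem}\label{thm:main}
Suppose that LWE is $\alpha$-hard for some $\alpha\in(1/2,1)$, and let $0<c<2\alpha-1$.
\begin{enumerate}
\item[(a)] There is no $(1/d,1/d)$-learner for $\cM_{d,d^4}$ with time $2^{O(d^c)}$.
\item[(b)] For $k=\lceil(\log_2d)^{4/c}\rceil$, there is no $(1/k,1/k)$-learner for $\cM_{d,k}$ with time $\poly(d)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:mainweak}
Suppose that LWE is $\alpha$-hard for some $\alpha\in(3/4,1)$, and let $C>0$. There is no $(1-d^{-C},1-d^{-C})$-learner for the classes $\cM_{d,k}$ with time $\poly(d,k)$.
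\end{theorem}

For the discrete result, let $\cP_d$ be the class of noisy parities on $\F_2^d$. These are the laws $P_{s,\chi}$ with $s\in\{0,1\}^{d-1}$ and any noise rate in $[0,1]$. Let $\cW_d$ be the class of laws on $\{0,1\}^d$ generated by automata of width two. Such an automaton has one bit of state. At step $i$ it emits a bit whose law depends on $i$ and the state. Its next state is a function of $i$, the state and the emitted bit. Including $i$ in the state gives a probabilistic automaton with $O(d)$ states.

\begin{theorem}\label{thm:lpn}
Suppose that LPN is $\alpha$-hard for some $\alpha\in(1/2,1)$. Let $0<c<2\alpha-1$ and $C>0$.
\begin{enumerate}
\item[(a)] There is no $(1/d,1/d)$-learner for $\cP_d$ with time $2^{O(d^c)}$.
\item[(b)] There is no $(1-d^{-C},1-d^{-C})$-learner for $\cW_d$ with time $\poly(d)$.
\end{enumerate}
\end{theorem}

The reductions only run the sampler and never inspect it. Under the quantum versions of the assumptions, they therefore cover quantum learners that output quantum circuits. Every law in $\cP_d$ is produced by a Clifford circuit with one additional single-qubit rotation, so these circuits are hard for generative modeling. The angle of the rotation is arbitrary, and we make no claim for a single $T$ gate.

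\subsection{Proof Sketch and Comparison with \cite{LZZ24}}
A sample $(a,y)$ with $a\approx0$ has a visibly biased label. We reach such a sample in $R$ rounds, each of which clears a block of $n/R$ coordinates. The algorithm of \cite{BKW03} clears a block by subtracting two samples, which doubles the error variance. We instead train a sampler and run it until the block is nearly zero. This takes $2^{O((n/R)\log n)}$ draws from the sampler but only $\poly(n)$ samples from the previous round. The total cost is $\poly(n)^R\,2^{O((n/R)\log n)}$, which is $2^{O(\sqrt n\log n)}$ for $R=\sqrt n$.

The difficulty is that the sampler is only $\eps$-accurate, while the learner may read far more than $1/\eps$ samples. The next training set would then lie outside the model, and the learner would have no guarantee on it. We repair this in two steps.

First, we translate the training data by a random shift and undo the shift afterwards. Whatever the learner does, the resulting sample has law exactly $P_{s,\chi}$ for some $\chi$ (Lemma~\ref{lem:trial}). All the mistakes of the sampler are thus moved into a one-dimensional error law. Over $\F_2$ this is again a noisy parity.

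Over $\T$ the law $\chi$ is uncontrolled, and our second step resembles \cite{LZZ24}: we inject Gaussian noise into the label, and truncate a periodic function to the range that a Gaussian input visits. In \cite{LZZ24} the injected noise is much larger than the error and hides it. Doing so in every round would make the noise grow geometrically. For mixtures there is no need to hide the error. A small injection turns \emph{every} error law into a mixture of polynomially many Gaussians, up to an exponentially small distance (Lemma~\ref{lem:gaussianize}). The variances then only add over the rounds.

\section{Reducing Noisy Linear Equations to Learning a Sampler}\label{sec:reduction}

Fix a number of rounds $R$, a block length $b$ and a bound $B$ on the $\ell_1$ norm of secrets. Set $N=bR$ and $\gamma=1/(100R)$. We also fix an integer $Q$ and a noise level $\beta$ such that
\begin{equation}\label{eq:params}
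\G=\{0,\tfrac12\},\ Q=2,\ \beta=0,\qquad\text{or}\qquad
\G=\T,\ Q\ge1000BR,\ \beta^2\le\frac1{2000R}.
\end{equation}
In both cases $\bias(\chi^\beta)\ge\bias(\chi)-\gamma$. The next definition allows $J$ instances side by side, which we call \emph{slots}. Only $J=1$ is needed before Section~\ref{sec:weak}.

\begin{definition}
A \emph{$(J,\eps,\delta)$-resampler} is an algorithm with the following guarantee. Let $\ell\le N$, let $s_1,\dots,s_J\in\Z^\ell$ have $\ell_1$ norm at most $B$, and let $\chi_1,\dots,\chi_J$ be arbitrary laws on $\G$. Given samples from $\bigotimes_jP_{s_j,\chi_j}$, it returns with probability at least $1-\delta$ a sampler within total variation distance $\eps$ of $\bigotimes_jP_{s_j,\chi_j^\beta}$. Its time $T\ge N$ is defined as for a learner.
\end{definition}

Write a point of $\G^\ell\times\G$ as $z=(a',a'',y)$, where $a'$ consists of the first $b$ coordinates, and split secrets as $s=(s',s'')$ in the same way. Let $\G_Q=\{0,1/Q,\dots,(Q-1)/Q\}$. Let $\cell(z)\in\G_Q^b$ be obtained by rounding each coordinate of $a'$ down to a multiple of $1/Q$.

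A \emph{trial} has access to sources $P_{s_j,\chi_j}$, $j\le J$. Its parameters are a distinguished slot $j_*$ and an integer $L\ge1$.
\begin{enumerate}
\item For each $j$, draw an independent uniform shift $u_j=(u_j',u_j'',v_j)\in\G_Q^b\times\G^{\ell-b}\times\G$.
\item Draw fresh training data, add $u_j$ to every sample in slot $j$, and run the resampler.
\item Draw $Z_1,\dots,Z_L$ from the returned sampler, where $Z_l=(Z_{l,1},\dots,Z_{l,J})$. Call $Z_l$ \emph{isolated} if $\cell(Z_{l,j})\ne\cell(Z_{l',j})$ for all $l'\ne l$ and all $j$.
\item If an isolated $Z_l$ has $\cell(Z_{l,j_*})=u'_{j_*}$, then \emph{select} it, and output $Z_{l,j_*}-u_{j_*}$ with its first $b$ coordinates deleted. Otherwise the trial fails.
\end{enumerate}
At most one draw can be selected. Define the \emph{error vector} of $Z_l$ to be $(\err_{s_j}(Z_{l,j}-u_j))_{j\le J}$. For measurable $A\subseteq\G^J$ put
\[
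\mu(A)=\Pr[Z_1\text{ is isolated and its error vector lies in }A].
\]
The measure $\mu$ has mass at most one and does not depend on $j_*$.

\begin{lemma}\label{lem:trial}
A trial that uses a $(J,\eps,\delta)$-resampler has the following properties. Here $e$ denotes the error vector of the selected draw.
\begin{enumerate}
\item[(i)] The probability that a draw is selected and $e\in A$ equals $LQ^{-b}\mu(A)$.
\item[(ii)] Given that a draw is selected, the output is $(a,\ip{s''_{j_*},a}+e_{j_*}+\Delta)$, where $2\pi|\Delta|\le\gamma$ and $a$ is uniform and independent of $(e,\Delta)$.
\item[(iii)] If $\chi_{j_*}$ is uniform then, given that a draw is selected, the output is uniform and independent of $(e_j)_{j\ne j_*}$.
\item[(iv)] $\mu(A)\ge(1-\delta)\big((\bigotimes_j\chi_j^\beta)(A)-JLQ^{-b}-\eps\big)$ for every $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta_j=\err_{s_j}(u_j)$. Since $v_j$ is uniform, the variables $\theta_j,u'_j,u''_j$, $j\le J$, are independent and uniform. Given the shifts, the training samples are independent with law $\bigotimes_jP_{s_j,\chi_j+\theta_j}$. This law depends on the shifts only through the $\theta_j$. Hence
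\[
V=(\theta_1,\dots,\theta_J,Z_1,\dots,Z_L)
\]
is independent of $(u'_{j_*},u''_{j_*})$. Isolation and the error vectors are functions of $V$, because $\err_{s_j}(Z_{l,j}-u_j)=\err_{s_j}(Z_{l,j})-\theta_j$.

Given $V$, each isolated draw is selected with probability $Q^{-b}$, and these events are disjoint. The draws are exchangeable, so (i) follows.

For (ii), drop the index $j_*$ from $s$ and $u$, and let $z=(a',a'',y)$ be slot $j_*$ of the selected draw. The output is $(a''-u'',y-v)$. Its error with respect to $s''$ is
\[
y-v-\ip{s'',a''-u''}=e_{j_*}+\Delta,\qquad\Delta=\ip{s',a'-\cell(z)}.
\]
We have $\Delta=0$ if $\G=\{0,1/2\}$, and $|\Delta|\le B/Q$ if $\G=\T$. So $2\pi|\Delta|\le\gamma$ by \eqref{eq:params}. The selection, $z$, $e$ and $\Delta$ are determined by $(V,u')$, while $u''$ is uniform and independent of $(V,u')$. This proves (ii).

If $\chi_{j_*}$ is uniform, the law of the training data given the shifts does not depend on $u_{j_*}$ at all. Then $(u''_{j_*},v_{j_*})$ is uniform and independent of the draws, the other shifts and $u'_{j_*}$ jointly. This gives (iii).

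For (iv), condition on the shifts and on a returned sampler that meets its guarantee. For every value of the shifts, such a sampler is returned with probability at least $1-\delta$. Replace $Z_1$ by an independent draw from $\bigotimes_jP_{s_j,\chi_j^\beta+\theta_j}$. This changes any probability by at most $\eps$. The new error vector has law $\bigotimes_j\chi_j^\beta$. Each of the $J$ new cells is uniform and independent of $Z_2,\dots,Z_L$, so isolation fails with probability at most $JLQ^{-b}$.
\end{proof}

Only part (iv) uses the accuracy of the resampler. Parts (ii) and (iii) hold exactly for any algorithm, which allows us to iterate.

\begin{theorem}\label{thm:reduction}
Assume \eqref{eq:params} and $\gamma Q^b\ge1$. A $(1,\gamma,\gamma)$-resampler with time $T$ yields a test with running time $(RT)^{O(R)}Q^{O(b)}$ and the following behavior. On a uniform source over $\G^N\times\G$ it accepts with probability $1/2$. On a source $P_{s,\chi}$ with $s\in\Z^N$, $\|s\|_1\le B$ and $\bias(\chi)\ge1/2$, it accepts with probability at least $5/8$.
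\end{theorem}

We prove the theorem below, after its first application. To apply it in dimension $n\ge R$, we always take $b=\lceil n/R\rceil$ and append uniform coordinates on which the secret is zero. Thus $N\le2n$.

\begin{proof}[Proof of Theorem~\ref{thm:lpn}(a)]
Take $\G=\{0,1/2\}$, $B=n$, $d=2n+1$ and $R=\lceil n^{(1-c)/2}\rceil$. For large $n$ we have $1/d\le\gamma$ and $\gamma2^b\ge1$. A learner for $\cP_d$ gives a $(1,\gamma,\gamma)$-resampler: pad its inputs with uniform bits and delete those bits from its outputs. With $T=2^{O(n^c)}$, Theorem~\ref{thm:reduction} distinguishes LPN with advantage $1/8$ in time $2^{O(n^{(1+c)/2})}$. Since $(1+c)/2<\alpha$, this contradicts the assumption.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}
\begin{proof}
Set $L=\lfloor\gamma Q^b\rfloor$ and $M=\lceil4\gamma^{-1}\log(1/\gamma)\rceil$.

\medskip\noindent\emph{The algorithm.}
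We define procedures $\cB_0,\dots,\cB_R$, where $\cB_i$ returns one point of $\G^{N-ib}\times\G$. The procedure $\cB_0$ returns a sample from the source. The procedure $\cB_{i+1}$ runs $M$ independent trials with $J=1$, obtaining every training sample by a fresh call to $\cB_i$. It returns the output of the first successful trial, or a uniform point if all trials fail. The test calls $\cB_R$ once, obtains $y\in\G$, and accepts with probability $(1+\cos2\pi y)/2$.

Each call makes at most $MT$ recursive calls and $ML$ draws from samplers. This gives the stated running time.

\medskip\noindent\textbf{Case I: the source is $P_{s,\chi}$.}
Let $s^{(i)}$ be $s$ with its first $ib$ coordinates deleted. We show by induction that the output of $\cB_i$ has law $P_{s^{(i)},\chi_i}$ for some $\chi_i$ with $\bias(\chi_i)\ge1/2-9\gamma i$. The case $i=0$ is the hypothesis.

Separate calls to $\cB_i$ are independent, so Lemma~\ref{lem:trial} applies to the trials of $\cB_{i+1}$. By (ii), the output of a successful trial has a law of the form $P_{s^{(i+1)},\chi'}$. The uniform law has this form as well, and hence so does the output of $\cB_{i+1}$.

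By (iv), $\mu(A)\ge\chi_i^\beta(A)-3\gamma$ for all $A$. Since $\mu(\G)\le1$, the same bound holds for the normalized measure $\mu/\mu(\G)$. By (i) this is the law of the selected error, which is therefore within distance $3\gamma$ of $\chi_i^\beta$. This distance costs at most $6\gamma$ in bias. The injected noise and the term $\Delta$ cost at most $\gamma$ each. Thus $\bias(\chi')\ge\bias(\chi_i)-8\gamma$.

A trial succeeds with probability $LQ^{-b}\mu(\G)\ge(\gamma/2)(1-3\gamma)\ge\gamma/4$. All $M$ trials fail with probability at most $\gamma$, which costs at most another $\gamma$ in bias. This completes the induction. At level $R$ the output is $y\sim\chi_R$ with $\bias(\chi_R)\ge1/4$, so the test accepts with probability at least $5/8$.

\medskip\noindent\textbf{Case II: the source is uniform.}
By (iii) and induction, every $\cB_i$ returns a uniform point. Hence $\E\cos2\pi y=0$, and the test accepts with probability $1/2$.
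\end{proof}

\section{The Cryptographic Hardness of Learning to Sample Gaussian Mixtures}\label{sec:gmm}

In this section $n$ is large and
\begin{equation}\label{eq:lweparams}
\G=\T,\qquad B=2n^{3/2},\qquad\beta^2=1/n,\qquad Q=n^3.
\end{equation}
These values satisfy \eqref{eq:params} whenever $R\le\lceil\sqrt n\rceil$. The law $D$ has variance at most $n$, so by Chebyshev's inequality an LWE secret satisfies $\|s\|_1\le B$ with probability $1-O(1/n)$.

We first move LWE to the torus. A step of this kind appears in \cite{GVV22}; we include a proof for our parameters.

\begin{lemma}\label{lem:torus}
Map $(A,Y)\in\Z_q^n\times\Z_q$ to $(A+g,\,Y+g_0)/q$ modulo one, where $g\sim N(0,nI_n)$ and $g_0\sim N(0,nB^2)$. The image of a uniform pair is within total variation distance $2^{-n}$ of uniform. The image of an LWE sample with $\|s\|_1\le B$ is within distance $2^{-n}$ of $P_{s,\chi_s}$, where $\chi_s$ is the law of $(E+g_0-\ip{s,g})/q$ modulo one. Moreover, $\bias(\chi_s)\ge1/2$.
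\end{lemma}

\begin{proof}
In the LWE case, the Fourier coefficient of the image at $(\xi,l)\in\Z^n\times\Z$ is
\[
\mathbf 1\{\xi+ls\in q\Z^n\}\cdot\E e^{2\pi ilE/q}\cdot\exp\big(-2\pi^2n(\|\xi\|^2+l^2B^2)/q^2\big).
\]
The terms with $\xi+ls=0$ form exactly the Fourier series of $P_{s,\chi_s}$. If $\xi+ls=qj$ with $j\neq0$, then $\|\xi\|^2+l^2B^2\ge\max\{q^2\|j\|^2/2,\ l^2\}$. The two densities therefore differ everywhere by at most
\[
\sum_{j\in\Z^n\setminus\{0\}}e^{-\pi^2n\|j\|^2/2}\sum_{l\in\Z}e^{-\pi^2nl^2/q^2}=O\big(nq\,e^{-\pi^2n/2}\big)\le2^{-n}.
\]
In the uniform case only frequencies in $q\Z^{n+1}$ survive, and the nonzero ones contribute $O(ne^{-2\pi^2n})$. Finally, $\cos x\ge1-x^2/2$ gives $\bias(\chi_s)\ge1-2\pi^2(n+2nB^2)/q^2=1-o(1)$.
\end{proof}

Next we encode a point $z=(a,y)\in\T^{\ell+1}$ as a real vector. Add $N(0,\beta^2)$ to $y$ and call the result $\tilde z$. Then, independently for each coordinate $i$, draw $x_i\in\tilde z_i+\Z$ with probability proportional to $\varphi_n(x_i)$. The first step resembles the noise injection of \cite{LZZ24}, and the second is the lifting used in \cite{GVV22}. The following lemma makes no assumption on $\chi$.

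\begin{lemma}\label{lem:gaussianize}
Let $\ell\le2n$, let $s\in\Z^\ell$ satisfy $\|s\|_1\le B$, and let $\chi$ be any law on $\T$. If $z\sim P_{s,\chi}$, then $x\bmod1$ has law $P_{s,\chi^\beta}$, and the law of $x$ is within total variation distance $2^{-n}$ of a member of $\cM_{\ell+1,n^4}$.
\end{lemma}

\begin{proof}
The first claim holds because $x\bmod1=\tilde z$. Put $t=(-s,1)$. The density of $\tilde z$ is $f(\ip{t,\tilde z})$, where $f$ is the $1$-periodic function
\[
f(r)=\int\sum_{j\in\Z}\varphi_{1/n}(r-e-j)\,d\chi(e).
\]
Let $\Phi$ be the density of $N(0,nI_{\ell+1})$. By \eqref{eq:poisson} with $h=1$, the density of $x$ is $(1+O(ne^{-4n}))\,\Phi(x)f(\ip{t,x})$, uniformly in $x$.

We now replace the integral over $e$ by a sum over a fixed grid. For all $r,r',c\in\R$,
\[
\varphi_{1/(2n)}(r-c)\,\varphi_{1/(2n)}(c-r')=\varphi_{1/n}(r-r')\,\varphi_{1/(4n)}\Big(c-\frac{r+r'}2\Big).
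\]
Sum over $c\in\frac1n\Z$ and use \eqref{eq:poisson} with $h=1/n$. Then set $r'=e+j$, sum over $j$ and integrate over $e$. Uniformly in $r$, we obtain
\[
f(r)=(1+O(e^{-4n}))\sum_{c\in\frac1n\Z}\omega_c\,\varphi_{1/(2n)}(r-c),\qquad
\omega_c=\frac1n\int\sum_{j\in\Z}\varphi_{1/(2n)}(c-e-j)\,d\chi(e).
\]
Here $0\le\omega_c\le(1+\sqrt n)/n\le1$.

Let $\tau^2=n\|t\|^2+1/(2n)$, so that $\sqrt n\le\tau=O(n^2)$. By Gaussian conditioning, the function $\Phi(x)\varphi_{1/(2n)}(\ip{t,x}-c)$ equals $\varphi_{\tau^2}(c)$ times the density of
\[
N\Big(\frac{cn}{\tau^2}\,t,\ \Sigma\Big),\qquad\Sigma=\Big(\frac1nI+2n\,tt^\top\Big)^{-1}.
\]
So, up to a factor $1+O(ne^{-4n})$, the density of $x$ is a sum of these Gaussian densities with weights $\omega_c\varphi_{\tau^2}(c)$.

The terms with $|c|>2\tau\sqrt n$ have total weight at most $2n\Pr[N(0,1)>2\sqrt n-1]\le2ne^{-n}$. Discard them and normalize. The resulting mixture is within distance $O(ne^{-n})\le2^{-n}$ of the law of $x$. It has at most $4\tau n^{3/2}+1=O(n^{7/2})$ components. Their means have norm at most $2n$, and the spectrum of $\Sigma$ lies in $[\Omega(n^{-4}),n]$. Hence the mixture belongs to $\cM_{\ell+1,n^4}$.
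\end{proof}

\begin{corollary}\label{cor:resampler}
Let $N\le2n$, $d\ge J(2n+1)$ and $k\ge n^{4J}$. An $(\eps,\delta)$-learner for $\cM_{d,k}$ with time $T$ gives a $(J,\ \eps+J2^{-n},\ \delta+TJ2^{-n})$-resampler with time $T\poly(d)$.
\end{corollary}

\begin{proof}
Encode each slot, concatenate the results, and pad to dimension $d$ with independent standard Gaussians. By Lemma~\ref{lem:gaussianize}, the resulting law is within distance $J2^{-n}$ of a padded product of $J$ mixtures. This product has at most $n^{4J}$ components and a common block diagonal covariance, and it lies in $\cM_{d,k}$. Run the learner on the encoded data. Its input is within distance $TJ2^{-n}$ of samples from the product. From each output of the returned sampler, delete the padding and reduce modulo one. This map does not increase total variation distance, and it sends the encoded law to $\bigotimes_jP_{s_j,\chi_j^\beta}$.
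\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $d=2n+1$ in part (a) and $d=2^{\lceil n^c\rceil}$ in part (b). In both cases the supposed learner handles $n^4$ components, has $\eps=\delta\le1/n$, and has time $2^{O(n^c)}$. Let $R=\lceil n^{(1-c)/2}\rceil$. For large $n$, Corollary~\ref{cor:resampler} gives a $(1,\gamma,\gamma)$-resampler with time $2^{O(n^c)}$.

Transform the unknown source by Lemma~\ref{lem:torus} and apply the test of Theorem~\ref{thm:reduction}. The running time is
\[
2^{O(Rn^c+b\log n)}=2^{O(n^{(1+c)/2}\log n)}\le2^{n^\alpha}.
\]
The test reads at most $2^{n^\alpha}$ samples, so the errors from Lemma~\ref{lem:torus} sum to $o(1)$. The event $\|s\|_1>B$ also has probability $o(1)$. The advantage is therefore at least $1/8-o(1)$, a contradiction.
\end{proof}

For a learner with polynomial time, the choice $d=2n+1$ and $R=\lceil\sqrt n\rceil$ gives the bound $2^{O(\sqrt n\log n)}$ stated in the introduction.

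\section{Total Variation Error Close to One}\label{sec:weak}

A weak sampler may return useless points most of the time, and without the secret we cannot recognize them. We therefore hide the unknown instance among instances whose secrets we have chosen, and judge each draw by those other slots. This device, including the soft acceptance rule, comes from hardness amplification for protocols and puzzles \cite{BIN97,CHS05,IJK09}.

We return to the setting of Section~\ref{sec:reduction}. Let $\cS$ be a law on secrets in $\Z^N$ of $\ell_1$ norm at most $B$. To each secret $s$ attach an error law $\chi_s$ with bias at least $1/2$. Assume that $\cS$, and $\chi_s$ given $s$, can be sampled in time $\poly(N)$.

\begin{theorem}\label{thm:weakreduction}
Assume \eqref{eq:params}. Let $p\in(0,1)$, and set
\[
H=\log\frac2{p^2\gamma},\qquad J=\lceil2H/\gamma^2\rceil.
\]
Suppose that $pQ^b\ge4J$. A $(J,1-p,1-p)$-resampler with time $T$ yields a test with running time $(RT/p)^{O(R)}Q^{O(b)}$. The test accepts a uniform source with probability $1/2$. It accepts the source $P_{s,\chi_s}$ with probability at least $5/8$, on average over $s\sim\cS$.
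\end{theorem}

\begin{proof}
Set $L=\lfloor pQ^b/(4J)\rfloor$, $M=\lceil32Jp^{-3}\log(1/\gamma)\rceil$ and $\kappa_i=1/2-12\gamma i$. For $e\in\G^J$ and $r\in\R$ define
\[
S(e)=\frac1J\sum_{j}\cos2\pi e_j,\qquad
S_{j_*}(e)=\frac1J\sum_{j\ne j_*}\cos2\pi e_j,\qquad
w_i(r)=\exp\Big(-\frac H\gamma(\kappa_i-3\gamma-r)_+\Big).
\]

\medskip\noindent\emph{The algorithm.}
The procedures $\cB_i$ now take a source as an argument, and access it only by drawing samples. As before, $\cB_0$ returns one sample. A call to $\cB_{i+1}$ proceeds as follows.
\begin{enumerate}
\item Place the given source in a uniformly random slot $j_*$. For every other slot $j$, draw $s_j\sim\cS$ and simulate the source $P_{s_j,\chi_{s_j}}$.
\item Run $M$ independent trials. Each training sample in slot $j$ comes from a fresh call to $\cB_i$ on the source of that slot.
\item When a trial selects a draw with error vector $e$, \emph{keep} its output with probability $w_i(S_{j_*}(e))$. This probability can be computed, because it involves only the secrets drawn in step (1).
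\item Return the first output kept, or a uniform point if there is none.
\end{enumerate}
The test applies $\cB_R$ to the unknown source, obtains $y$, and accepts with probability $(1+\cos2\pi y)/2$. Each call makes at most $MJT$ recursive calls and $ML$ draws from samplers, which gives the running time.

\medskip\noindent\textbf{Case I: the source is $P_{s,\chi_s}$ with $s\sim\cS$.}
The decision to keep an output depends only on $e$ and an independent coin. By Lemma~\ref{lem:trial}(ii) and induction, for each fixed $s$ the output of $\cB_i$ has law $P_{s^{(i)},\chi_{i,s}}$ for some $\chi_{i,s}$. We prove by induction that
\begin{equation}\label{eq:induction}
\E_{s\sim\cS}\bias(\chi_{i,s})\ge\kappa_i.
\end{equation}
This holds for $i=0$. Consider a call to $\cB_{i+1}$ and put $s_{j_*}=s$. The tuple $(s_1,\dots,s_J)$ has law $\cS^{\otimes J}$ and is independent of $j_*$. Call it \emph{good} if $J^{-1}\sum_j\bias(\chi_{i,s_j})\ge\kappa_i-\gamma$. By Hoeffding's inequality it is good except with probability $e^{-J\gamma^2/2}\le e^{-H}\le\gamma$. Fix a good tuple. This fixes the measure $\mu$, while $j_*$ remains uniform.

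Under $\bigotimes_j\chi_{i,s_j}^\beta$, the mean of $S$ is at least $\kappa_i-2\gamma$. By Hoeffding's inequality again, $S\ge\kappa_i-3\gamma$ except with probability $e^{-H}\le p/4$. Lemma~\ref{lem:trial}(iv) gives
\begin{equation}\label{eq:mass}
\mu(S\ge\kappa_i-3\gamma)\ge p\Big(1-\frac p4-\frac p4-(1-p)\Big)=\frac{p^2}2.
\end{equation}
Let $\nu$ be the probability measure proportional to $w_i(S)\,d\mu$. The weight is $1$ on the event in \eqref{eq:mass}, and it is at most $e^{-H}$ when $S<\kappa_i-4\gamma$. Hence $\nu(S<\kappa_i-4\gamma)\le2e^{-H}/p^2=\gamma$, and
\begin{equation}\label{eq:tilted}
\E_\nu S\ge\kappa_i-6\gamma.
\end{equation}

Now fix $j_*$. By Lemma~\ref{lem:trial}(i), the error vector of a kept output has law proportional to $w_i(S_{j_*})\,d\mu$. Since $|S-S_{j_*}|\le1/J$ and $H/(\gamma J)\le\gamma/2$, the two weights agree up to a factor $e^{\pm\gamma/2}$. This law thus has density at least $e^{-\gamma}$ with respect to $\nu$, so it is within distance $\gamma$ of $\nu$. Also, each trial produces a kept output with probability at least
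\[
LQ^{-b}\,e^{-\gamma/2}\,\frac{p^2}2\ge\frac{p^3}{32J},
\]
so the uniform fallback is used with probability at most $\gamma$. We lose at most $2\gamma$ in bias from the distance to $\nu$, $\gamma$ from the term $\Delta$, and $\gamma$ from the fallback. The error of the returned point therefore has bias at least
\[
\E_\nu\cos(2\pi e_{j_*})-4\gamma.
\]
The measure $\nu$ does not depend on $j_*$. Averaging over $j_*$ and using \eqref{eq:tilted} gives bias at least $\kappa_i-10\gamma$. Tuples that are not good cost at most $2\gamma$ more. This proves \eqref{eq:induction} for $i+1$. Since $\kappa_R\ge1/4$, the test accepts with probability at least $5/8$.

\medskip\noindent\textbf{Case II: the source is uniform.}
The decision to keep an output depends only on $(e_j)_{j\neq j_*}$ and an independent coin. By Lemma~\ref{lem:trial}(iii) and induction, every $\cB_i$ returns a uniform point when its source is uniform. The test accepts with probability $1/2$.
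\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mainweak}]
Use the parameters \eqref{eq:lweparams} with $R=\lceil n^{1/4}\rceil$, $d=n^2$ and $p=d^{-C}/2$. Then $J=O(\sqrt n\log n)$, so $d\ge J(2n+1)$ and $pQ^b\ge4J$ for large $n$. With $k=n^{4J}$, the supposed learner has time $T=2^{O(\sqrt n\log^2n)}$. Since $TJ2^{-n}\le p$, Corollary~\ref{cor:resampler} gives a $(J,1-p,1-p)$-resampler.

Let $\cS$ be the law of the LWE secret conditioned on $\|s\|_1\le B$ and padded with zeros. Let $\chi_s$ be as in Lemma~\ref{lem:torus}. That lemma and Theorem~\ref{thm:weakreduction} give a distinguisher for LWE with advantage $1/8-o(1)$ and running time
\[
2^{O(R\sqrt n\log^2n+b\log n)}=2^{O(n^{3/4}\log^2n)}.
\]
This contradicts $\alpha$-hardness for $\alpha>3/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lpn}(b)]
Take $\G=\{0,1/2\}$, $B=n$, $R=\lceil\sqrt n\rceil$, $d=n^3$ and $p=d^{-C}$. Then $J=O(n\log n)$, so $d\ge J(2n+1)$ and $p2^b\ge4J$ for large $n$. A product of $J$ noisy parities, padded with uniform bits, lies in $\cW_d$: the state holds the running parity and is reset after each label. The supposed learner thus gives a $(J,1-p,1-p)$-resampler with time $\poly(n)$. Theorem~\ref{thm:weakreduction} then distinguishes LPN with advantage $1/8$ in time $2^{O(\sqrt n\log n)}$, a contradiction.
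\end{proof}

\section{Conclusions}
Under subexponential hardness of LWE and LPN, Gaussian mixtures and automata of width two remain hard to learn when the learner only has to produce a sampler, even a very inaccurate one. The proof retrains the learner on its own conditioned output. A random shift and a small injection of Gaussian noise keep that output inside the model.

Two questions remain. Our recursion has depth $R$ and searches blocks of length $n/R$, so it cannot run faster than $2^{\Omega(\sqrt n)}$. We do not know whether polynomial hardness of LWE suffices. We also do not know whether weak sampling is hard with only $\poly(d)$ components and a lower bound of $2^{d^{\Omega(1)}}$, as accurate sampling is.

\begin{thebibliography}{CKMM25}

\bibitem[ABH+20]{ABH20} H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian and Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. \emph{J. ACM}, 2020.

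\bibitem[ACPS09]{ACPS09} B. Applebaum, D. Cash, C. Peikert and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. \emph{CRYPTO}, 2009.

\bibitem[BIN97]{BIN97} M. Bellare, R. Impagliazzo and M. Naor. Does parallel repetition lower the error in computationally sound protocols? \emph{FOCS}, 1997.

\bibitem[BKW03]{BKW03} A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. \emph{J. ACM}, 2003.

\bibitem[BRST21]{BRST21} J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. \emph{STOC}, 2021.

\bibitem[CHS05]{CHS05} R. Canetti, S. Halevi and M. Steiner. Hardness amplification of weakly verifiable puzzles. \emph{TCC}, 2005.

\bibitem[CKMM25]{CKMM25} S. Chewi, A. Kalavasis, A. Mehrotra and O. Montasser. DDPM score matching and distribution learning. Preprint, 2025.

\bibitem[CKS25]{CKS25} S. Chen, V. Kontonis and K. Shah. Learning general Gaussian mixtures with efficient score matching. \emph{COLT}, 2025.

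\bibitem[DKR23]{DKR23} I. Diakonikolas, D. Kane and L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. \emph{ICML}, 2023.

\bibitem[DKS17]{DKS17} I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.

\bibitem[DV21]{DV21} A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. \emph{COLT}, 2021.

\bibitem[GKL25]{GKL25} K. Gatmiry, J. Kelner and H. Lee. Learning mixtures of Gaussians using diffusion models. \emph{COLT}, 2025.

\bibitem[GVV22]{GVV22} A. Gupte, N. Vafa and V. Vaikuntanathan. Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures. \emph{FOCS}, 2022.

\bibitem[HIN+23]{HIN23} M. Hinsche, M. Ioannou, A. Nietner, J. Haferkamp, Y. Quek, D. Hangleiter, J.-P. Seifert, J. Eisert and R. Sweke. One $T$ gate makes distribution learning hard. \emph{Phys. Rev. Lett.}, 2023.

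\bibitem[IJK09]{IJK09} R. Impagliazzo, R. Jaiswal and V. Kabanets. Chernoff-type direct product theorems. \emph{J. Cryptology}, 2009.

\bibitem[KMR+94]{KMR94} M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie. On the learnability of discrete distributions. \emph{STOC}, 1994.

\bibitem[LZZ24]{LZZ24} S. Li, I. Zadik and M. Zampetakis. On the hardness of learning one hidden layer neural networks. arXiv:2410.03477, 2024.

\bibitem[MV10]{MV10} A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. \emph{FOCS}, 2010.

\bibitem[Reg09]{Reg09} O. Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM}, 2009.

\bibitem[Son24]{Son24} M. J. Song. Cryptographic hardness of score estimation. \emph{NeurIPS}, 2024.

\bibitem[SSHE21]{SSHE21} R. Sweke, J.-P. Seifert, D. Hangleiter and J. Eisert. On the quantum versus classical learnability of discrete distributions. \emph{Quantum}, 2021.

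\bibitem[Var26]{Var26} G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.

\bibitem[Xia10]{Xia10} D. Xiao. Learning to create is as hard as learning to appreciate. \emph{COLT}, 2010.

\bibitem[YZW+19]{YZW19} Y. Yu, J. Zhang, J. Weng, C. Guo and X. Li. Collision resistant hashing from sub-exponential learning parity with noise. \emph{ASIACRYPT}, 2019.

\end{thebibliography}

\end{document}
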